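\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathbf V}
\newcommand{\bv}{\mathbf v}
\newcommand{\Vr}{V_{reset}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dAS}{d(\Omega,\mathcal S)}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{On Time Resolution in Integrate-and-Fire Networks with Conductance Based Synapses:
Polynomial Periods for Almost All Currents, and Universal Networks at the Edge of Chaos.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of $N$ Integrate-and-Fire neurons with conductance based $\alpha$ synapses, whose
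potentials are exact real numbers and whose spikes are registered on a time grid of step $\delta$.
We assume a positive refractory period which is a multiple of $\delta$, distinct excitatory and inhibitory
time constants $\tau^+\neq\tau^-$, and reset and resting potentials strictly between the reversal potentials.
For arbitrary synaptic weights and almost all constant currents, we prove that the dynamics is asymptotically
periodic, and that periods, transients and the inverse distance from the periodic orbits to the threshold grow at most
\emph{polynomially} in $1/\delta$. The exponent is $O(N\log^3(3+\Delta+G))$, where $\Delta$ and $G$ bound the
in-degree and the total synaptic weight of a neuron. For periods, its linear growth in $N$ is optimal.
The number of infinite raster plots is polynomial too, so that the whole spike history carries
$O(\log(1/\delta))$ bits about the initial condition. Under any given spike stimulus of duration $T$ the bound is
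$O(\log(1/\delta)\log^2T)$. The exceptional currents behave very differently. When $\tau^+=2\tau^-$ and the membrane
time constant is smaller than $\tau^-$, every two-counter machine is simulated by a finite network, the same one for all
$\delta$, which lies on the ``edge of chaos'' if the counters are unbounded. It is then undecidable whether a given
neuron ever fires.
\end{abstract}

\pagebreak

Spike trains are recorded, and most often simulated, with a finite time resolution $\delta$. The choice of
$\delta$ affects the dynamics \citep{hansel}, and it affects our idea of what a network can store: in continuous
time one interval between spikes may hold infinitely many digits \citep{maass}. One would therefore like to know how
the memory of a deterministic network depends on $\delta$.

\citet{CV} introduced a model in which this question can be asked precisely. Potentials and conductances obey
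the usual differential equations, and only the spikes are tied to a grid. They showed that the asymptotic dynamics
consists of finitely many periodic orbits if the distance $\dAS$ between the $\omega$-limit set and the threshold is
positive, and they gave the name ``edge of chaos'' to the set of parameters where it vanishes. Their work leaves three questions.
First, is $\dAS>0$ the typical situation? The argument of \citet{cessac} for the leaky model needs synaptic
currents with finitely many values, and its extension to conductances is stated as an open problem.
Second, how does the information in a raster plot grow when $\delta\to0$? \citet{CPV} bound it by
$N(T/r)\log_2(T/\delta)$ bits for a duration $T$ and a refractory period $r$, and they list the dependence of the
periodic orbits on $\delta$ as open. Third, $\dAS$ is proposed as a measure of computational capability, in the
spirit of \citet{langton}. What can a network on the edge of chaos do that the others cannot?

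If potentials and conductances were rounded to precision $\delta$, periods would be polynomial in $1/\delta$ by the
pigeonhole principle. Here they are not rounded. Every past spike leaves a trace in the conductances, no reset erases
it, and a neuron close enough to its threshold can read it. The second question is thus a question about
how much of this infinite store the network is able to use.

We answer the three questions, under the assumptions of section \ref{Smodel} (mainly $r>0$ and $\tau^+\ne\tau^-$).
For all weights and almost all constant currents, $\dAS>0$. Moreover $1/\dAS$, the periods, the transients and
the total number of raster plots are at most polynomial in $1/\delta$ (theorem \ref{Tmain}). The information is therefore
$O(\log(1/\delta))$, \emph{whatever the observation time}. This order is attained by every network whose
currents are all suprathreshold. On the other hand, for suitable time constants and finely tuned currents the
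store is fully usable: finite networks then carry out arbitrary computations, at any resolution (theorem \ref{Tuniv}).

Generic periodicity is known for several classes of piecewise contractions
\citep{BD,NPR,JL,GP}; see \citet{CG} for their relation to pulse coupled networks. The closest result is that of
\citet{GP}, who give criteria for almost sure periodicity in any dimension. They treat locally bi-Lipschitz branches, which excludes
resets, and their conclusion is qualitative. From \citet{BD} and \citet{NPR} we borrow the idea of weighing the
number of itineraries against the size of the parameter set that each of them excludes. Our control of the
average depth of the approaches to the threshold is modeled on the parameter exclusion of \citet{BC}. The new points
are two estimates specific to conductances, and an induction over time scales which is uniform as $\delta\to0$.
Concerning computation, universality is known for analog networks with amplifying units \citep{SS}, for spiking
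networks with infinitely precise spike times \citep{maass}, and for networks containing neurons that never
forget \citep{date}. We take from Maass the idea of storing a number in a time interval, but none of these resources
is available to us. Finally, dynamical noise reduces analog networks to finite automata \citep{MO}. In the present work
there is no noise.

Section \ref{Sframe} describes the model. Section \ref{Sdyn} contains the bounds for typical currents,
and section \ref{Sedge} the result on the edge of chaos. Section \ref{Sdisc} discusses them.
The longer proofs are in the appendix.

\section{General framework.}\label{Sframe}

\subsection{The model.}\label{Smodel}

Fix potentials $E^-<\Vr<\theta<E^+$, positive time constants $\tau_L,\tau^+,\tau^-$ with $\tau^+\neq\tau^-$, a
refractory period $r>0$, and a compact interval $U\subset(E^-,E^+)$ of positive length. We call these the
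\emph{neuron constants}. The unit of potential is chosen so that $U$ has length $1$. The unit of time is a
multiple of $r$, large enough that $r,\tau_L,\tau^\pm\le1/3$. The resolution $\delta$ is one of
$r,r/2,r/3,\dots$, and a \emph{grid time} is a multiple of $\delta$.

A \emph{raster plot} is a family $\omega_k(t)\in\{0,1\}$, indexed by neurons $k=1,\dots,N$ and grid times,
in which two spikes of the same neuron are more than $r$ apart. Given weights $G^\pm_{kj}\ge0$, it defines conductances
\[
g_k^\pm(t)=\sum_jG^\pm_{kj}\sum_{t'<t}\omega_j(t')\,\alpha^\pm(t-t'),\qquad
\alpha^\pm(t)=\frac t{\tau^\pm}e^{-t/\tau^\pm}.
\]
After a spike of neuron $k$ at time $t$, the neuron is \emph{refractory} on $(t,t+r]$, where $V_k=\Vr$. At other times
\begin{equation}\label{ode}
\frac{dV_k}{dt}=-\frac{V_k-v_k}{\tau_L}-g_k^+(V_k-E^+)-g_k^-(V_k-E^-).
\end{equation}
Here $v_k=E_L+\tau_Li_k^{(ext)}$ is the resting potential under the constant current $i_k^{(ext)}$. We use
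$\bv=(v_k)\in U^N$ as the parameter, with Lebesgue measure. The firing rule is
\begin{equation}\label{fire}
\omega_k(t)=1\iff V_k(t)\ge\theta,\qquad t=0,\delta,2\delta,\dots
\end{equation}
This is the model of \citet{CV}, with the refractory period, which they assume, written into the equations.

\subsection{Orbits and forced trajectories.}

A \emph{forced trajectory} is given by $\bv$, by a raster plot on all of $\delta\mathbb Z$, and by
$\V(0)\in[E^-,E^+]^N$, with $V_k(0)=\Vr$ if $k$ is refractory at time $0$. Its potentials for $t\geq0$ follow (\ref{ode}), with the
resets that the raster plot dictates. They stay in $[E^-,E^+]$. An \emph{orbit} is a forced trajectory which also
satisfies (\ref{fire}). Thus an initial condition consists of $\V(0)$ and an arbitrary spike history before time $0$.
Both notions are preserved when the origin of time is moved forward along the grid. In a forced trajectory,
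$V_k$ depends on $\bv$ only through $v_k$.

Let $\cN_\delta$ be the number of distinct raster plots on $[0,\infty)$ produced by all orbits of a network.
Let $\Omega$ be the set of accumulation points of $\V(t)$, for $t\to\infty$ on the grid, over all orbits, and
\[
\dAS=\inf_{\V\in\Omega}\min_k|V_k-\theta|.
\]
The \emph{edge of chaos} is the set of parameters where $\dAS=0$. A \emph{ghost orbit} is one in which
some potential stays below $\theta$ at grid times and accumulates on $\theta$.

\subsection{Notations.}

Let $\Delta$ be the largest number of presynaptic neurons of a neuron, and
\[
G=\max_k\sum_j(G^+_{kj}+G^-_{kj}),\qquad \ell=\log(3+\Delta+G).
\]
We fix a number $\eps$ and define $L$ by
\begin{equation}\label{eps}
0<\eps\le\frac{\delta}{3+N+G},\qquad L=\log\frac1\eps .
\end{equation}
Then $L\ge\ell\ge1$. The letters $C,c$ denote positive constants which depend \emph{only on the neuron constants}.
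The \emph{margin} of neuron $k$ at a grid time $t$ is $|V_k(t)-\theta|$. A \emph{block} is an interval $[n,n+1)$ with
$n$ an integer. A \emph{word} of length $n$ is a raster plot on $[0,n)$. A number is \emph{dyadic} if it is
one of $1,2,4,\dots$

The total conductance $g_k=1/\tau_L+g_k^++g_k^-$ lies in $[3,C(1+G)]$. With $\nu_k(s,t)=\exp(-\int_s^tg_k)$ we therefore have
\begin{equation}\label{nu}
\int_{t-\delta}^t\nu_k(s,t)\,ds\ge \frac{c\,\delta}{1+G}\ge c\,\eps .
\end{equation}

\section{Theoretical analysis of the dynamics.}\label{Sdyn}

\subsection{The general picture.}

We first describe the mechanism informally.

\textbf{Reading the past.} Two orbits that have emitted the same spikes for a time $n$ have potentials which
differ by $O(e^{-n})$. They can only separate at a margin of that size. So the network reads a trace of age $n$ only
by bringing a neuron within $e^{-n}$ of the threshold.

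\textbf{The price of a reading.} To reach a margin $e^{-b}$, the preceding spikes must compensate the current of the
neuron to $b$ digits. For a typical current these digits are incompressible, and they have to be written in the
raster plot. We show that they have to be written \emph{again} after every few readings.

\textbf{The budget.} A raster plot has limited room per unit time, and all neurons and all depths $b$ compete for it.
This limits the number of readings, hence the number of words the network produces. A smaller number of words
means less room on the next time scale, and so on. At a depth of order $\log(1/\delta)$ there is no room left for a single
reading.

\subsection{Contraction.}

Consider two forced trajectories whose raster plots agree on $[0,T)$. Fix a neuron, drop its index, and mark the second trajectory
with a tilde. On $[0,T]$ we have
\[
p^\pm(t):=g^\pm(t)-\tilde g^\pm(t)=(x^\pm+y^\pm t)e^{-t/\tau^\pm},\qquad |x^\pm|,|y^\pm|\le CG .
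\]
Put $D=V-\tilde V$, $p^0=(v-\tilde v)/\tau_L$ and
\begin{equation}\label{f}
f=p^0+p^+(E^+-\tilde V)+p^-(E^--\tilde V).
\end{equation}

\begin{proposition}\label{Pcontr}
For grid times $1\le t_0<t\le T$,
\begin{equation}\label{duhamel}
D(t)=\gamma D(t_0)+\int_{t_1}^t\nu(s,t)f(s)\,ds,
\end{equation}
where $0\le\gamma\le e^{-3(t-t_0)}$ and $t_0\le t_1\le t$, with $t_1\le t-\delta$ unless the neuron is refractory at $t$.
For grid times $0\le t\le T$,
\begin{equation}\label{forget}
|D(t)|\le|v-\tilde v|+C\eps^{-1}e^{-2t}.
\end{equation}
Moreover every forced trajectory satisfies $|E^\pm-V(t)|\ge c/(1+G)$ for $t\ge1$.
\end{proposition}

\begin{proof}
After time $1$ the two neurons are refractory at the same times, and then $D=0$. At other times (\ref{ode}) gives
$\dot D+gD=f$. This proves (\ref{duhamel}), where either $t_1=t_0$, or $t_1$ is the last refractory time and $\gamma=0$.
Taking $t_0=1$, the term $p^0$ contributes at most $|v-\tilde v|$ and the other terms at most $C(1+G)e^{-2t}$.
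This gives (\ref{forget}), which is trivial for $t\le1$. Finally $z=|E^\pm-V|$ satisfies $\dot z\ge c-C(1+G)z$ outside
refractory periods, and $z\geq c$ during them.
\end{proof}

\subsection{Approaching the threshold.}

The two following estimates are proved in the appendix. The first says that a neuron cannot stay very close to the
threshold for many steps of a block, however many steps the block contains.

\begin{proposition}\label{Phover}
There is a constant $c_0>0$ such that, with $\eta=c_0\eps^9$, the following holds. In a forced trajectory with
$|v_k-\theta|\ge\eps^4$, each block contains at most $C(1+\Delta)$ grid times at which the margin of $k$ is at most $\eta$.
\end{proposition}

The second says that small margins reveal the current, even if the initial condition is unknown. It involves an
integer $K\geq2$, with $K\le C\ell$, which is fixed in its proof.

\begin{definition}
Let $b\ge2$ with $e^{-b}<\theta-\Vr$. A word $w$ of length $n$ \emph{pins} the value $v_k\in U$ \emph{at depth} $b$ if, in some
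forced trajectory with this value and with word $w$ on $[0,n)$, the margin of $k$ is at most $e^{-b}$
\begin{itemize}
\item[(a)] at one grid time of $[b,n)$, or
\item[(b)] at $K$ grid times lying in distinct blocks of $[0,n)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{Ppin}
The values $v_k$ pinned at depth $b$ by a given word of length $n$ form a closed set of measure at most
$C(n/\delta)^K\eps^{-2}e^{-b}$.
\end{proposition}

Case (a) follows from contraction. Case (b) is the important one, since the word may then be much shorter than
$b$, so that the initial condition is far from forgotten.

\subsection{A theorem about time resolution.}

\begin{theorem}\label{Tmain}
There is a constant $C$, depending only on the neuron constants, such that the following holds with
\[
\kappa=CN\log^3(3+\Delta+G).
\]
Take any weights, any $\delta$, and any $\eps$ as in (\ref{eps}). For all $\bv\in U^N$ outside a set of measure at most $\eps^2$:
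\begin{enumerate}
\item In every orbit all margins are at least $\eps^\kappa$ after time $\kappa\log(1/\eps)$. In particular
$\dAS\ge\eps^\kappa$ and there is no ghost orbit.
\item The raster plot of every orbit is eventually periodic, and its transient and period add up to at most $\eps^{-\kappa}$ steps.
The potentials converge to a periodic sequence, and $\Omega$ has at most $\eps^{-\kappa}$ points.
\item $\cN_\delta\le\eps^{-\kappa\log\kappa}$.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{Amain}.

\begin{corollary}\label{Cae}
Fix the weights. For almost every $\bv\in U^N$, we have $\dAS>0$ and $\cN_\delta<\infty$ for every $\delta$. If $X_\delta$ denotes the
longest period, the longest transient, the cardinality of $\Omega$ or $1/\dAS$, then
\[
\limsup_{\delta\to0}\frac{\log X_\delta}{\log(1/\delta)}\le\kappa,\qquad
\limsup_{\delta\to0}\frac{\log\cN_\delta}{\log(1/\delta)}\le\kappa\log\kappa .
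\]
\end{corollary}

\begin{proof}
For the first claim let $\eps\to0$ at fixed $\delta$. For the second take $\eps=\delta/(3+N+G)$. The numbers $\eps^2$ are
summable over $\delta=r,r/2,\dots$, so the Borel--Cantelli lemma applies.
\end{proof}

\textbf{Remark.} The positivity of $r$ is used only to bound the number of spikes in a block. If the refractory period is removed
from the equations, as in \citet{CV}, spikes are still $\delta$ apart. Taking the unit of time to be a multiple of $\delta$,
the same proof gives theorem \ref{Tmain} with $C$ depending on $\delta$. So ghost orbits and the edge of chaos also occur only
for a null set of currents in that model, when $\tau^+\ne\tau^-$.

\subsection{Lower bounds.}

Simple examples show that powers of $\delta$ are the right scale, and that the exponent in items 2 and 3
has to grow linearly with $N$.

\begin{proposition}\label{Plow}
\begin{enumerate}
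\item For any weights, if $v_k>\theta$ for all $k$, there is $t_0>0$ such that $\cN_\delta\ge(t_0/\delta)^N$ for all $\delta$.
\item Let $U\subset(\theta,E^+)$ and let the neurons be uncoupled. Then $\Omega$ has at least $(c/\delta)^N$ points. The period is at
least $\delta^{1-N}$ steps for a set of $\bv$ whose measure tends to $1$ as $\delta\to0$.
\item If some orbit has infinitely many spikes at positive times, then $\dAS\le C(1+G)\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Take an empty history and prescribe one spike for each neuron $k$, at a grid time $t_k\in[0,t_0]$. If $t_0<r$ is small, the
resulting conductances are so small on $[0,t_0]$ that $\dot V_k>0$ near $\theta$. Solving (\ref{ode}) backward from
$V_k(t_k)=\theta$ gives an initial condition whose orbit has exactly these spikes on $[0,t_0]$.

2. Neuron $k$ has a cycle of $p_k=r/\delta+\lceil T_k/\delta\rceil$ steps, where $T_k=\tau_L\log\frac{v_k-\Vr}{v_k-\theta}$, and
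the phases are arbitrary. This gives the first bound. For uniform $\bv$ the $p_k$ are independent, are at most $C/\delta$, and take each value with
probability at most $C\delta$. So an integer $j$ divides $p_k$ with probability at most $C/j$. With probability tending to $1$, all
$\gcd(p_i,p_k)$ with $i\ne k$ are then at most $\log(1/\delta)$. Now use
$\operatorname{lcm}(p_1,\dots,p_N)\ge\prod_kp_k/\prod_{i<k}\gcd(p_i,p_k)$.

3. One step before a spike the potential is below $\theta$, and $|\dot V_k|\le C(1+G)$.
\end{proof}

\subsection{Time dependent stimuli.}

A \emph{stimulus} is a raster plot imposed, for $t\geq 0$, on some of the $N$ neurons. The others obey (\ref{fire}). A
\emph{response} is the raster plot which results from some initial condition.

\begin{theorem}\label{Tstim}
With $\kappa$ and $\eps$ as in theorem \ref{Tmain}, for all $\bv\in U^N$ outside a set of measure at most $\eps^2$, for every stimulus and every
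integer $T\ge2$, there are at most $\eps^{-\kappa\log^2T}$ distinct responses on $[0,T)$.
\end{theorem}

The proof is in appendix \ref{Astim}. The exceptional set does not depend on the stimulus, which may thus be designed
with full knowledge of the currents. As in corollary \ref{Cae}, for almost all $\bv$ the logarithm of the number of responses is
$O(\log(1/\delta)\log^2T)$ as $\delta\to0$.

\section{Computation at the ``edge of chaos''.}\label{Sedge}

A \emph{two-counter machine} is a finite program acting on two nonnegative integers, initially zero. An instruction either
increments a counter, or branches according to whether a counter is zero and decrements it if it is not, or halts. These machines
simulate Turing machines, and their halting problem is undecidable \citep{minsky}.

\begin{theorem}\label{Tuniv}
Assume $\tau_L<\tau^-$ and $\tau^+=2\tau^-$. From any two-counter machine one can effectively construct a finite network with constant currents, an
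initial condition with empty history, and an output neuron, such that for every $\delta$:
\begin{enumerate}
\item The output neuron fires if and only if the machine halts.
\item If the counters of the machine are unbounded, then the raster plot is not eventually periodic, $\cN_\delta=\infty$, and $\dAS=0$.
\end{enumerate}
The weights, resting potentials and initial potentials belong to a finite set which depends only on the neuron constants.
\end{theorem}

The proof is in appendix \ref{Auniv}. The counters are held by four neurons with $v_k=\theta$. Suppose such a neuron was last
excited at time $t_E$ and last inhibited at time $t_I>t_E$. It fires when $e^{-(t-t_E)/\tau^+}$ overtakes $e^{-(t-t_I)/\tau^-}$, however
small both have become. This happens near $2t_I-t_E$, so the neuron replays the duration $t_I-t_E$.

In particular, for these time constants, no algorithm decides whether a silent neuron will eventually fire, and no computable function of $N$ bounds the
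time of its first spike. Item 2 shows that ``almost every'' cannot be replaced by ``every'' in corollary \ref{Cae}.

\section{Discussion}\label{Sdisc}

\citet{CV} asked whether the information in a raster plot stops growing below some resolution. For almost all suprathreshold
currents it does not stop, but its order is exactly $\log(1/\delta)$, with a coefficient between $N$ and $\kappa\log\kappa$. A longer
observation does not change this order. Their effective entropy, the logarithm of the number of words of length $T_o$ divided by $T_o$, is
$O(\log(1/\delta)/T_o)$. The bounds are still exponential in $N$, so they leave room for the long irregular transients seen in
simulations.

The order parameter should be read relative to $\delta$. In a typical active network it lies between $\delta^{\kappa+o(1)}$ and $C(1+G)\delta$.
A small value of $\dAS$ in a fine simulation is therefore no evidence of criticality. Its exact vanishing does matter: for
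typical currents a network has finitely many raster plots, while on the edge of chaos it can be a universal computer.

Several questions remain. We do not know whether the logarithmic factors in our exponents are needed, nor the best exponent for $\dAS$.
The proof of proposition \ref{Ppin} uses $\tau^+\ne\tau^-$, and that of theorem \ref{Tuniv} uses the exact ratio $2$.
Finally, our results do not say whether the firing rates on the periodic orbits converge, as $\delta\to0$, to those of the
continuous time model.

\appendix
\section{Appendix.}

\subsection{Proof of proposition \ref{Phover}.}

Drop the index $k$ and put $u=V-\theta$. Outside refractory periods,
\begin{equation}\label{u}
\dot u+gu=F:=\frac{v-\theta}{\tau_L}+(E^+-\theta)g^+-(\theta-E^-)g^- .
\end{equation}
Cut the block just after each spike of $k$ and of its presynaptic neurons. This gives at most $C(1+\Delta)$ pieces. On each piece
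\begin{equation}\label{annih}
\Big(\frac d{dt}+\frac1{\tau^+}\Big)^2\Big(\frac d{dt}+\frac1{\tau^-}\Big)^2F=\frac{v-\theta}{\tau_L(\tau^+\tau^-)^2}.
\end{equation}
Suppose a piece contains grid times $t_1<\dots<t_{32}$ with $|u|\le\eta$. For $c_0$ small the neuron is not refractory at $t_1$, so
(\ref{u}) holds on $[t_1,t_{32}]$. Then $|\int_{t_{2i-1}}^{t_{2i}}\nu(s,t_{2i})F(s)\,ds|\le2\eta$. By (\ref{nu}), each interval
$[t_{2i-1},t_{2i}]$ contains a point where $|F|\le C\eta/\eps$. These $16$ points are at least $\delta$ apart.

If a smooth function $h$ satisfies $|h|\le\eta'$ at two points $s<s'$ with $\delta\le s'-s\le1$, the mean value theorem applied to
$e^{(t-s)/\tau^\pm}h(t)$ gives a point between them where $|\dot h+h/\tau^\pm|\le C\eta'/\delta$. Applying this to disjoint consecutive pairs
halves the number of points and keeps them $\delta$ apart. After four rounds, (\ref{annih}) gives
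$|v-\theta|\le C\eta\eps^{-1}\delta^{-4}\le Cc_0\eps^4$. This is a contradiction if $c_0$ is small. \qed

\subsection{Proof of proposition \ref{Ppin}.}

The forced trajectories with word $w$ form a compact set in the product topology, and the margins are continuous on it. So the pinned set is closed.
There are at most $2(n/\delta)^K$ choices for the times in (a) or (b). It suffices to show that two values $v\ne\tilde v$ pinned with the same
times satisfy $|v-\tilde v|\le C\eps^{-2}e^{-b}$. At these times the neuron is not refractory and $|D|\le2e^{-b}$.

In case (a), let $t\ge b$ be the time. Formula (\ref{duhamel}) with $t_0=1$, together with (\ref{nu}), gives
$c\eps|v-\tilde v|\le|D(t)|+C\eps^{-1}e^{-2t}$, as required.

In case (b), discard those of $p^+,p^-$ which vanish identically, and let $A=C(1+G)$ with $C$ large. Call $t\ge1$ \emph{regular} if one of
$|p^0|,|p^+(t)|,|p^-(t)|$ is more than $A$ times each of the others. By the last claim of proposition \ref{Pcontr}, the corresponding term
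of (\ref{f}) is then at least four times each of the other terms in modulus. On an interval of regular times the dominant function cannot change or vanish, and
the factors $E^\pm-\tilde V$ have fixed signs. Hence on such an interval
\begin{equation}\label{sign}
f\text{ has constant sign and }|f|\ge|p^0|/2 .
\end{equation}

Let $\rho>0$ be the smallest gap between $0$, $1/\tau^+$ and $1/\tau^-$. Each of $p^\pm$ has at most one real zero. Remove the points within
$4/\rho$ of these zeros. On each of the at most three remaining intervals, the derivative of $\log|p^\pm|$ is within $\rho/4$ of
$-1/\tau^\pm$. So the logarithm of the ratio of any two of $|p^0|,|p^+|,|p^-|$ is monotone there, with slope at least $\rho/2$ in modulus. It
lies in $[-\log A,\log A]$ only on an interval of length at most $4\rho^{-1}\log A$. Thus $[0,1]$ and the non-regular times are covered by at
most $12$ intervals of length at most $C\ell$.

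These intervals meet at most $C\ell$ blocks, and their complement has at most $13$ components. We can therefore fix $K\le C\ell$ so that two of the
$K$ times, say $t_0<t$, must lie in one component. Then (\ref{duhamel}), (\ref{sign}) and (\ref{nu}) give
$c\eps|v-\tilde v|\le|D(t_0)|+|D(t)|\le4e^{-b}$. \qed

\subsection{Proof of theorem \ref{Tmain}.}\label{Amain}

Let $b_0$ be the smallest dyadic number which is at least $C_1\ell L$. The constant $C_1$ is large and will be fixed below. Until then, constants
$C$ do not depend on it. The letters $b,m,m'$ denote dyadic numbers. Put
\[
\cR=\{\bv\in U^N:\ |v_k-\theta|\ge\eps^4\text{ for all }k\}.
\]
Its complement has measure at most $2N\eps^4\le2\eps^3$. Divide $U$ into $8^m$ equal intervals, and let $Q_m(\bv)$ be the cube of the
product partition which contains $\bv$. These cubes decrease with $m$.

A \emph{cell} $(k,n)$ is a neuron $k$ together with a block $[n,n+1)$. For $b\ge b_0$, it is a \emph{$b$-tie} of a forced trajectory if
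$n\ge4b$ and the margin of $k$ is at most $e^{-b}$ at some grid time of the block. Let $M_b(T)$ be the number of $b$-ties with $n<T$.

We need two lemmas. The first bounds the number of ties in terms of the number of words.

\begin{lemma}\label{Lties}
For each $m$ let $\cL_m(\bv)$ be a list of words of length $m$ which depends only on $Q_m(\bv)$. Put
\[
A_m=\log\max(1,|\cL_m(\bv)|)+NL+\log m,\qquad \Lambda_m=\sum_{m'\le m}\frac{A_{m'}}{m'} .
\]
For all $\bv$ outside a set of measure at most $\eps^3$, the following holds for every $m$. Consider a forced trajectory with parameter $\bv$ whose
word on $[jm',(j+1)m')$ belongs to $\cL_{m'}(\bv)$ for all $m'\le m$ and all integers $j\ge1$. Then, for every dyadic $T$,
\begin{equation}\label{budget}
\sum_{b_0\le b\le16m}b\,M_b(T)\le C\ell\,T\Lambda_m .
\end{equation}
Moreover, if it has a $b$-tie with $b\le16m$, then $b\le64A_{b/16}$.
\end{lemma}

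The second bounds the number of words in terms of the number of ties. Order the \emph{sites} $(k,t)$, with $t\ge0$ on the grid, by time and then by neuron.
Given a set of raster plots on $[0,H)$, where $H$ is an integer or $\infty$, a \emph{fork} of $\omega$ is a site at which some other member
of the set differs from $\omega$ for the first time. Let $\cost(\omega)$ be the number of cells $(k,n)$ with $n\ge4b_0$ that contain a fork.

\begin{lemma}\label{Lcode}
\begin{enumerate}
\item The orbits with parameters in $\cR$ produce at most $\exp(CN(L+\ell T))$ words of length $T$.
\item Let $Q\subset\cR$ have diameter at most $e^{-H}$ in the sup norm, and consider the raster plots on $[0,H)$ of all orbits with parameters in $Q$.
If $\omega$ has a fork in the cell $(k,n)$, and $n\ge4b\ge4b_0$, then every forced trajectory with parameter in $Q$ and raster plot $\omega$ on
$[0,H)$ has margin at most $e^{-b}$ at that site.
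\item At most $\exp(C\ell(Nb_0+Y))$ of these raster plots have cost at most $Y$.
\end{enumerate}
The same holds for the responses to a fixed stimulus.
\end{lemma}

\begin{proof}[Proof of theorem \ref{Tmain}]
Let $\cL_m(\bv)$ be the set of words seen on $[m,2m)$ in orbits with parameters in $Q_m(\bv)\cap\cR$. Fix $\bv\in\cR$ outside the exceptional
set of lemma \ref{Lties}. We have excluded a measure at most $3\eps^3\le\eps^2$. For an integer $j\geq0$, write $\omega^{(j)}$ for the raster plot
$\omega$ read from time $j$ on.

\emph{Step 1: the lists are small.} By lemma \ref{Lcode}.1,
\begin{equation}\label{small}
A_m\le CN(L+\ell m).
\end{equation}
For $m>b_0$ we improve this. Apply lemma \ref{Lcode} with $Q=Q_m(\bv)\cap\cR$ and $H=2m$, which is allowed since $8^{-m}\le e^{-2m}$.
Take an orbit with parameter in $Q$ and raster plot $\omega$. Replace its parameter by $\bv$, keeping $\omega$ and $\V(0)$. The resulting forced
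trajectory satisfies the hypothesis of lemma \ref{Lties}, because the cubes are nested and a shifted orbit is an orbit.

Let $0\le j<m$. Suppose $\omega^{(j)}$, restricted to $[0,2m)$, has a fork in a cell $(k,n)$ with $n\ge4b_0$. Choose $b$ with $4b\le n<8b$. By lemma
\ref{Lcode}.2, $(k,j+n)$ is a $b$-tie of our forced trajectory. A given $b$-tie arises in this way from at most $4b$ values of $j$. So, by (\ref{budget}),
\begin{equation}\label{average}
\sum_{j<m}\cost(\omega^{(j)})\le4\sum_{b_0\le b\le m}b\,M_b(4m)\le C\ell\,m\Lambda_m .
\end{equation}
Some $j<m$ therefore has $\cost(\omega^{(j)})\le C\ell\Lambda_m$. The word of $\omega$ on $[m,2m)$ is determined by $j$ and by $\omega^{(j)}$ on
$[0,2m)$. Lemma \ref{Lcode}.3 gives
\begin{equation}\label{large}
A_m\le2\log m+C\ell(Nb_0+\ell\Lambda_m).
\end{equation}
Use (\ref{small}) for $m'\le b_0$ and (\ref{large}) for $m'>b_0$. Since $\sum_{m'>b_0}1/m'=1/b_0$, we obtain
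\[
\Lambda_m\le CN(L+\ell\log b_0)+\frac{C\ell^2}{b_0}\Lambda_m .
\]
We have $b_0\ge C_1\ell^2$, and we now fix $C_1$ so large that the last coefficient is at most $1/2$. As $\log b_0\le CL$, we get for all $m$
\begin{equation}\label{final}
\Lambda_m\le CN\ell L,\qquad A_m\le2\log m+CN\ell^3L .
\end{equation}

\emph{Step 2: margins.} Every orbit with parameter $\bv$ satisfies the hypothesis of lemma \ref{Lties} for all $m$. If it has a $b$-tie, then
$b\le128\log b+CN\ell^3L$. Hence there is a dyadic $b_*$, with $b_0\le b_*\le CN\ell^3L$, such that no orbit has a $b$-tie with $b\ge b_*$.
All margins exceed $e^{-b_*}$ from time $4b_*$ on. This proves item 1.

\emph{Step 3: the number of raster plots.} From now on use lemma \ref{Lcode} with $Q=\{\bv\}$ and $H=\infty$. By (\ref{budget}) and (\ref{final}),
$M_b(8b)\le CN\ell^2L$ for every $b$. So
\[
\cost(\omega)\le\sum_{b_0\le b<b_*}M_b(8b)\le CN\ell^2L\log(2N\ell),
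\]
because $b_*/b_0\le CN\ell^2$. Lemma \ref{Lcode}.3 gives item 3.

\emph{Step 4: periods.} For dyadic $T\ge b_*$, the count which gave (\ref{average}) gives
\[
\sum_{j<T}\cost(\omega^{(j)})\le4\sum_{b_0\le b<b_*}b\,M_b(16T)\le\tfrac12YT,\qquad Y=CN\ell^2L .
\]
So $\omega^{(j)}$ belongs to the set $\cC$ of raster plots of cost at most $Y$, for at least half of the $j<T$. By lemma \ref{Lcode}.3,
$|\cC|\le\exp(CN\ell^3L)$. Take for $T$ the first dyadic number larger than $b_*$ and $2|\cC|$. Then two of the $\omega^{(j)}$, $j<T$, coincide.
The transient and the period add up to at most $T/\delta$ steps.

The periodic raster plots of orbits fall into cycles under $\omega\mapsto\omega^{(1)}$. Letting $T\to\infty$, we see that at least half of each
cycle lies in $\cC$. So there are at most $2|\cC|$ periodic raster plots. Suppose the raster plot of an orbit has period $p$ from the grid time $t$ on.
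By (\ref{forget}), $\V(t+jp)$ converges as $j\to\infty$, and its limit depends only on the periodic raster plot read from $t$. Hence
$|\Omega|\le2|\cC|$. This proves item 2.
\end{proof}

\begin{proof}[Proof of lemma \ref{Lties}]
For a word $w$ of length $32m$, let $\beta_k(w)$ be the supremum of the dyadic $b\ge\max(b_0,16m)$ at which $w$ pins $v_k$, or $0$ if there is none.
Let $\bv$ be uniform in one of the cubes of side $8^{-m}$. For such $b$, proposition \ref{Ppin} shows that $w$ pins $v_k$ at depth $b$ with
probability at most
\[
C\,8^{b/16}(2b)^K\eps^{-K-2}e^{-b}\le e^{-3b/4}.
\]
The inequality holds for $C_1$ large, since $8^{1/16}<e^{1/7}$, $K\le C\ell$, $\ell\le L$ and $b\ge C_1\ell L$. It follows that
$e^{\beta_k(w)/2}$ has mean at most $2$. Each $\beta_k(w)$ depends only on $v_k$, so these variables are independent.
The list $\cL_m$ and the number $A_m$ are constant on the cube. By Markov's inequality, the bound
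\begin{equation}\label{room}
\sum_k\beta_k(w)\le64A_m
\end{equation}
fails with probability at most $2^Ne^{-32A_m}$. The probability that it fails for some concatenation $w$ of $32$ words of $\cL_m$ is thus at most
$(2\eps^{32})^Nm^{-32}$. The sum of these numbers over $m$ is less than $\eps^3$. Fix $\bv$ for which (\ref{room}) holds for all $m$ and all such $w$.

A \emph{dyadic interval} is an interval $J=[jm',(j+1)m')$. Let $w_J$ be the word of our trajectory on the interval of length $32|J|$ which ends with $J$.
Fix $k$ and $b_0\le b\le16m$. Call a dyadic interval $J$ with $|J|\le b/16$ \emph{marked} if it contains at least $K$ $b$-ties of neuron $k$, or if
$|J|=b/16$ and it contains at least one.

A marked interval ends after time $4b$. So $w_J$ begins after time $2b$, and is a concatenation of $32$ words of $\cL_{|J|}(\bv)$. Moreover $w_J$
pins $v_k$ at depth $b$. In the first case this is (b). In the second it is (a), since the tie comes at least $31|J|\ge b$ after the beginning
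of $w_J$. Hence $\beta_k(w_J)\ge b$. With $|J|=b/16$, (\ref{room}) now gives the last claim of the lemma.

Assign each $b$-tie of $k$ with $n<T$ to the smallest marked interval containing it. This interval lies in $[0,T)$, since its length is less than $T$.
An interval receives at most $2K$ ties, because it is a single block or receives them from unmarked halves. Summing over $k$ and $b$,
\[
\sum_bb\,M_b(T)\le2K\sum_J\sum_k\sum_{b\le\beta_k(w_J)}b\le4K\sum_J\sum_k\beta_k(w_J),
\]
where $J\subset[0,T)$ runs over the intervals marked for some $k$ and $b$. At most $T/m'$ of them have length $m'$, and $m'\le m$.
Now (\ref{room}) and $K\le C\ell$ give (\ref{budget}).
\end{proof}

\begin{proof}[Proof of lemma \ref{Lcode}]
Two distinct members of a set of raster plots have the same forks up to their first difference, which is a fork of both. So a member is determined by the
string of its values at its forks, even after padding with zeros. Suppose that these forks lie in at most $Y$ cells, with at most $q=C(1+\Delta)$ in
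each. The string has length at most $qY$. It has at most $CY$ ones, because a cell contains at most $C$ spikes. The number of such padded strings is at most
\begin{equation}\label{strings}
q^{CY}(1+1/q)^{qY}\le e^{C\ell Y}.
\end{equation}

1. Sort the orbits into classes as follows. For each neuron record its remaining refractory time at $0$. Record also, to precision $c\eta$, the numbers
$v_k$ and $V_k(0)$ and the four coefficients of the conductances $(x+yt)e^{-t/\tau^\pm}$ due to spikes before time $0$. There are at most $e^{CNL}$ classes.
Take two orbits of one class whose raster plots agree on $[0,t)$. Their refractory times coincide on $[0,t]$, and $\dot D+gD=f$ gives $|D(t)|\le\eta$ if
$c$ is small. At a fork the two potentials lie on opposite sides of $\theta$, so both margins are at most $\eta$. By proposition \ref{Phover}
a cell contains at most $q$ forks. Apply (\ref{strings}) to each class with $Y=NT$.

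2. Compare an orbit producing $\omega$ with an orbit which first differs from it at the fork. By (\ref{forget}), its margin there is at most
$e^{-H}+C\eps^{-1}e^{-2n}\le2e^{-n}$. Passing to the forced trajectory changes the potential by at most $2e^{-n}$, again by (\ref{forget}).
Finally $4e^{-n}\le e^{-b}$.

3. By item 1 there are at most $\exp(C\ell Nb_0)$ possible beginnings on $[0,4b_0)$. Since $e^{-b_0}\le\eta$ for $C_1$ large, item 2 and proposition
\ref{Phover} show that each later cell contains at most $q$ forks. Apply (\ref{strings}) to each beginning.

Under a fixed stimulus the imposed neurons have no forks, and the argument is unchanged.
\end{proof}

\subsection{Proof of theorem \ref{Tstim}.}\label{Astim}

Apply lemma \ref{Lties} with $\cL_m$ the set of all words of length $m$, and take $\bv\in\cR$ outside its exceptional set. Every forced trajectory now
satisfies the hypothesis. We have $A_m\le CNLm$, so $\Lambda_m\le CNL\log(2m)$, and (\ref{budget}) gives $M_b(8b)\le CN\ell L\log b$.
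By lemma \ref{Lcode}.2, with $Q=\{\bv\}$ and $H=T$, every response has cost at most $\sum_{b_0\le b\le T}M_b(8b)\le CN\ell L\log^2T$.
Lemma \ref{Lcode}.3 gives the result. \qed

\subsection{Proof of theorem \ref{Tuniv}.}\label{Auniv}

The construction has a large parameter $P$, chosen last. All constants and all terms $O(1)$ are independent of $P$, of $\delta$ and of the machine.
We describe three kinds of neurons, and show that each behaves as stated as long as its inputs have done so. The whole network then does, by
induction on time. Initial potentials are $\Vr$ unless we say otherwise.

\textbf{Clocks.} Two neurons without inputs have $v>\theta$, chosen so that (\ref{ode}) takes the time $P-r$ to go from $\Vr$ to $\theta$. They fire with the
same period $P_\delta\in[P,P+\delta)$. We say that a spike has \emph{date} $x$ if its time is $xP_\delta+O(1)$. The first clock fires at dates
$1,2,\dots$ The second starts from the potential which reaches $\theta$ at time $P/2$, and fires at dates $\frac12,\frac32,\dots$

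\textbf{Gates.} A gate has $v=\Vr$, an excitatory synapse of weight $G_0$ from one clock, and inhibitory synapses of weight $e^{P/\tau^-}$.
It receives $O(1)$ inhibitory spikes per cycle, at dates $\frac14$, $\frac12$ or $\frac34$ before those of its clock. We claim that it fires only at
the dates of its clock, and that it fires at such a date $x$ if and only if it received no inhibitory spike at the dates $x-\frac14$, $x-\frac12$, $x-\frac34$.

Let the clock spike at time $t_0$. Fix the constant $G_0$ so large that on $[t_0+1,t_0+3]$ the right side of (\ref{ode}) exceeds $E^+-E^-$ whenever
$V\le(\theta+E^+)/2$ and $g^-\le1$. If the three dates carry no inhibitory spike, then $g^-\le CPe^{-P/(4\tau^-)}\le1$ on this interval, and
the gate fires in $[t_0,t_0+3]$. In all cases $g^+=O(1)$, and $g^+$ decays exponentially after $t_0$. Since $v<\theta$, there is a constant $w_0$
such that $V<\theta$ from $t_0+w_0$ up to the next clock spike. So a gate emits $O(1)$ spikes per cycle, and timing errors do not accumulate.
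If one of the three dates carries an inhibitory spike, then $g^-\ge ce^{P/(4\tau^-)}$ on $[t_0,t_0+w_0]$. Hence $\dot V<0$ at $V=\theta$, and
the gate stays silent. This proves the claim.

\textbf{Timers.} A timer has $v=\theta$ and inhibits itself with weight $1$. At an integer date it may receive a \emph{command}, made of at least one and
at most $O(1)$ spikes. In the command \emph{hold} they are inhibitory, with weight $1$. In the command \emph{start} each of these is accompanied
by a simultaneous excitatory spike of weight $\zeta=e^{-5P/(4\tau^+)}$. Each timer is commanded at date $0$, and at the first integer date after each of
its spikes. We claim:
\begin{quote}
A timer is silent while it is commanded at every integer date. If it was last started at date $i$ and its commands stop after date $j\ge i$, it
fires exactly once before they resume, at date $2j-i+\frac54$.
\end{quote}
We use (\ref{u}), where now $F=(E^+-\theta)g^+-(\theta-E^-)g^-$ and $g=O(1)$. If $u<0$, it stays negative as long as $F\le0$.
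For $s\le s'<t$, the relation $\tau^+=2\tau^-$ gives
\begin{equation}\label{ratio}
\frac{\zeta\,\alpha^+(t-s)}{\alpha^-(t-s')}=\frac{t-s}{2(t-s')}\,e^{-y/\tau^+},\qquad y=2s'-s+\tfrac54P-t .
\end{equation}
Since $t-s\le2(t-s')+y$, this is at most $(1+y)e^{-y/\tau^+}$ when $y\ge0$ and $t-s'\ge1$.

Given $t$, let $t_I$ be the last inhibitory spike not later than $t-1$, and $t_E$ the last excitatory spike not later than $t_I$. Put
$t_*=2t_I-t_E+\frac54P$, or $t_*=\infty$ if there are no such spikes. In (\ref{ratio}), compare each excitatory spike $s\le t_I$ with $s'=t_I$;
then $y=t_*-t+t_E-s$. The other excitatory spikes lie in $(t-1,t)$, and we compare each with its simultaneous inhibitory spike; the ratio is
$O(\zeta)$. There are $O(1)$ spikes per block. Summing, we find a constant $W$ such that, for $P$ large,
\[
F(t)\le0\quad\text{whenever }t\le t_*-W .
\]
As $t_*\ge t_I+\frac54P$, this covers all $t$ with $t-t_I\le P+O(1)$. So a timer commanded at every integer date is silent.

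When the commands stop, $t_*=(2j-i+\frac54)P_\delta+O(1)$, and the timer is silent until $t_*-W$. As long as it has not fired, and $t\ge t_I+2$,
integration of (\ref{u}) from $t_I$ gives
\[
u(t)\ge c\,\zeta\,(t-t_E)e^{-(t-t_E)/\tau^+}-C(t-t_I)e^{-(t-t_I)/\tau^-}.
\]
The first term is the contribution of $g^+$ on $[t-1,t]$. The second bounds those of $g^-$ and of $u(t_I)$, using $g\ge1/\tau_L>1/\tau^-$.
The ratio of the two terms is at least $ce^{(t-t_*)/\tau^+}$, so the timer fires at time $t_*+O(1)$. During the next unit of time
$u\le-c+C\zeta<0$, because of the reset. After that its own spike serves as $t_I$, and $F\le0$ again. This proves the claim.

\textbf{Finite control.} Take four timers. Consider any finite automaton $q_{n+1}=\varphi(q_n,\sigma_n)$, where $\sigma_n\subset\{1,2,3,4\}$ is the set of
timers firing at date $n+\frac14$, and where $q_n$ determines the commands at date $n$. We realize it with the following neurons.
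\begin{itemize}
\item A neuron without inputs, with $v=\Vr$ and $V(0)=\theta$. It fires only at time $0$, and \emph{represents} $q_0$.
\item For each state $q$, a gate $Y_q$ on the second clock, inhibited by the neurons representing $q$.
\item For each timer $i$, a gate $Z_i$ on the second clock, inhibited by that timer.
\item For each pair $(q,\sigma)$, a gate $X_{q,\sigma}$ on the first clock, which represents $\varphi(q,\sigma)$. It is inhibited by $Y_q$, by the $Z_i$
with $i\in\sigma$, and by the timers $i\notin\sigma$.
\end{itemize}
At date $n+\frac12$, $Y_q$ fires if and only if $q\ne q_n$, and $Z_i$ fires if and only if $i\notin\sigma_n$. So $X_{q_n,\sigma_n}$ is the only $X$ gate
to fire at date $n+1$, and it represents $q_{n+1}$. Each neuron representing $q$ carries the synapses to the timers which form the commands of $q$.
Only one such neuron is active per cycle, so all the assumptions on inputs made above hold.

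\textbf{Counters.} Each counter uses two timers in turn. A \emph{round} with value $a\ge0$ begins at date $j$ if one timer gets its last command at $j$,
having been started at $j-a$. This timer fires at date $j+a+\frac54$, and the automaton knows it in the state $q_{j'}$, where $j'=j+a+2$. The
automaton commands the other timer at all dates $j,\dots,j'$. It gives the command \emph{start} at date $j+2-e$, where $e\in\{-1,0,1\}$, and
\emph{hold} otherwise. At $j'$ the roles are exchanged, and a round with value $j'-(j+2-e)=a+e$ begins.

The state $q_{j+2}$ already knows whether $a=0$. This provides the zero test, in time to replace $e=-1$ by $e=0$. All this needs finitely many states,
since the automaton only counts the first three dates of a round and then waits for a spike.

Both counters begin a round with value $0$ at date $0$, and run rounds with $e=0$ by default. The automaton executes each instruction of the machine
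during the next complete round of the counter concerned. When the machine halts it enters a state $h$, where it stays and holds all timers. The output neuron
is a gate on the first clock inhibited only by $Y_h$. It fires if and only if $h$ is reached. Fixing $P$ large, in terms of the neuron constants only,
proves item 1 and the last sentence of the theorem.

If a counter is unbounded, some timer fires infinitely often, with unbounded gaps. The raster plot is then not eventually periodic. Its shifts are
distinct, so $\cN_\delta=\infty$. During the longer and longer waits the conductances of this timer tend to $0$, and its potential tends to $v=\theta$.
By compactness $\Omega$ contains a point with a coordinate equal to $\theta$, that is, $\dAS=0$. \qed

\begin{thebibliography}{99}

\bibitem[Benedicks and Carleson(1985)]{BC}
Benedicks, M., \& Carleson, L. (1985). On iterations of $1-ax^2$ on $(-1,1)$. \emph{Ann. of Math.}, 122, 1--25.

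\bibitem[Bruin and Deane(2009)]{BD}
Bruin, H., \& Deane, J. H. B. (2009). Piecewise contractions are asymptotically periodic. \emph{Proc. Amer. Math. Soc.}, 137, 1389--1395.

\bibitem[Catsigeras and Guiraud(2013)]{CG}
Catsigeras, E., \& Guiraud, P. (2013). Integrate and fire neural networks, piecewise contractive maps and limit cycles. \emph{J. Math. Biol.}, 67, 609--655.

\bibitem[Cessac(2008)]{cessac}
Cessac, B. (2008). A discrete time neural network model with spiking neurons. Rigorous results on the spontaneous dynamics. \emph{J. Math. Biol.}, 56, 311--345.

\bibitem[Cessac et~al.(2009)]{CPV}
Cessac, B., Paugam-Moisy, H., \& Vi\'eville, T. (2009). Indisputable facts when implementing spiking neuron networks. arXiv:0903.3498.

\bibitem[Cessac and Vi\'eville(2008)]{CV}
Cessac, B., \& Vi\'eville, T. (2008). On dynamics of integrate-and-fire neural networks with conductance based synapses. \emph{Front. Comput. Neurosci.}, 2:2. arXiv:0709.4370.

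\bibitem[Date et~al.(2021)]{date}
Date, P., Schuman, C., Kay, B., \& Potok, T. (2021). Neuromorphic computing is Turing-complete. arXiv:2104.13983.

\bibitem[Gaiv\~ao and Pires(2026)]{GP}
Gaiv\~ao, J. P., \& Pires, B. (2026). Multi-dimensional piecewise contractions are asymptotically periodic. \emph{Ergodic Theory Dynam. Systems}, 46, 983--1008.

\bibitem[Hansel et~al.(1998)]{hansel}
Hansel, D., Mato, G., Meunier, C., \& Neltner, L. (1998). On numerical simulations of integrate-and-fire neural networks. \emph{Neural Comput.}, 10, 467--483.

\bibitem[Jain and Liverani(2025)]{JL}
Jain, S., \& Liverani, C. (2025). Piecewise contractions. \emph{Ergodic Theory Dynam. Systems}, 45. arXiv:2404.02371.

\bibitem[Langton(1990)]{langton}
Langton, C. G. (1990). Computation at the edge of chaos: phase transitions and emergent computation. \emph{Physica D}, 42, 12--37.

\bibitem[Maass(1996)]{maass}
Maass, W. (1996). Lower bounds for the computational power of networks of spiking neurons. \emph{Neural Comput.}, 8, 1--40.

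\bibitem[Maass and Orponen(1998)]{MO}
Maass, W., \& Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. \emph{Neural Comput.}, 10, 1071--1095.

\bibitem[Minsky(1967)]{minsky}
Minsky, M. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem[Nogueira et~al.(2018)]{NPR}
Nogueira, A., Pires, B., \& Rosales, R. A. (2018). Topological dynamics of piecewise $\lambda$-affine maps. \emph{Ergodic Theory Dynam. Systems}, 38. arXiv:1605.03470.

\bibitem[Siegelmann and Sontag(1995)]{SS}
Siegelmann, H. T., \& Sontag, E. D. (1995). On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50, 132--150.

\end{thebibliography}

\end{document}
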